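# Fit or Prior Within a Factor 1+ε: Global Minimization of Image Objectives with Power-Like Concave Potentials and Differences of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that when the data-fidelity and regularization potentials are both concave, minimizers generally solve a linear system made of data equations and prior equations. There are exponentially many such systems, and her theory does not say how to find a good one. We find one whose objective value is within a factor $1+\varepsilon$ of the global minimum.

The regularization acts on all finite differences of a fixed order $k$. The potentials are concave and grow at least like a power, as $|t|^p$ does for $0<p\le1$. Pixels may be missing, provided that the observed set has a fixed positive density around each of its points. For $N\times N$ images the algorithm takes $N^{O(1/\varepsilon)}$ arithmetic operations, uniformly in the data and in the regularization parameter. In higher fixed dimensions it takes quasi-polynomial time. A fixed blur is allowed if the fidelity potential is at most a constant times the weighted regularization potential. For potentials of finite slope, including bounded ones, we obtain the same factor relative to the best image in a prescribed grey-level range.

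For $k=2$ and one explicit potential in our class, the problem is strongly NP-hard. The running time therefore cannot also be polynomial in $1/\varepsilon$ unless P = NP.

**Keywords:** Image restoration, Non-convex regularization, Higher-order differences, Global minimization, Approximation schemes, Box splines.

## 1 Introduction

An image is a real function $u$ on $\Omega=\{0,\dots,N-1\}^d$, where $d\ge2$ and $N\ge2$. It has $n=N^d$ pixels. The data $v(x)$ are perturbed values of

$$Au(x)=\sum_{|t|_\infty\le r}h(t)\,u(x+t),\qquad x\in I .$$

The kernel $h$ is fixed and sums to one, and $I$ is a nonempty set of pixels whose windows lie in $\Omega$. When $r=0$ there is no blur, and the task is denoising or inpainting.

Put $D_iu(x)=u(x+e_i)-u(x)$ and $D^\alpha=D_1^{\alpha_1}\cdots D_d^{\alpha_d}$. Fix an order $k\ge1$. For $\beta>0$ we want to minimize

$$\mathfrak F(u)=\sum_{x\in I}\psi\big(Au(x)-v(x)\big)+\beta E_\Omega(u), \tag{1}$$

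where, for a cube $Q\subset\Omega$,

$$E_Q(u)=\sum_{|\alpha|=k}\ \sum_{x,\,x+\alpha\in Q}\varphi\big(D^\alpha u(x)\big).$$

We write $\mathfrak F^*$ for the global minimum. The first two assumptions concern both $f=\psi$ and $f=\varphi$.

**H1** *$f$ is even, concave and nondecreasing on $\mathbb R_+$, and $f(t)>f(0)=0$ for $t\ne0$.*

**H2** *There is an integer $\nu\ge1$ such that $f(2^\nu t)\ge2f(t)$ for all $t$.*

The third assumption concerns the observed set. Fix $\rho>0$, and call a cube of side $\ell$ in $\Omega$ *dense* if it contains at least $\rho\ell^d$ points of $I$.

**H3** *There is an integer $R\in[1,N]$ such that, for every integer $\ell\in[R,N]$, every $x\in I$ lies in a dense cube of side $\ell$.*

This holds with constant $R$ and $\rho$ for complete data and for sub-sampling by a fixed factor. It also allows large holes, since it asks nothing of missing pixels. For example, $I$ can be any union of cubes of side at least $N/10$.

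The last assumption is void when there is no blur.

**H4** *Either $r=0$, in which case we put $\kappa=0$, or $\psi\le\kappa\beta\varphi$ for some $\kappa>0$.*

**Table 1.** The six potentials of [15], for $t\ge0$. All satisfy H1.

| $f(t)$ | Property | Covered by |
|---|---|---|
| $t$, $\ t^p$, $\ (t+s)^p-s^p$ with $0<p<1$, $s>0$ | H2, with $\nu=1$ for $t$ and $\nu=\lceil1/p\rceil$ otherwise | Theorem 2 |
| $\frac{st}{st+1}$, $\ 1-e^{-st}$, $\ \ln(st+1)$ with $s>0$ | $f'(0^+)<\infty$ | Corollary 1 |

### 1.1 Motivation

Nikolova [15] proved that, for smooth concave potentials of which one is strictly concave, the local minimizers of such objectives are in general determined by the terms that vanish exactly. For $|t|^p$ with $p<1$ she also proved a converse: every uniquely solvable system of data and prior equations gives a strict local minimizer, whatever the value of $\beta$. Local minimality therefore says little about the quality of a restoration, and $\beta$ acts only through the comparison of objective values. In her experiment with second-order differences, she observes that the computed minimum is probably only local. We ask how close one can provably get to the global one.

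Continuation, trust-region and difference-of-convex methods [16, 11, 14] aim at local solutions. Related problems with general operators are NP-hard [2, 10].

For $k=1$ without blur, some global minimizer takes only data values, so (1) is a metric labeling problem. The classical approximation factors for it are $2$ for the Potts potential, $2+\sqrt2$ for the truncated linear potential, and logarithmic in general [6, 12, 7]. General planar labeling energies admit no constant factor [13]. The planar scheme of [9] approximates a nonnegative score to be maximized, which gives no relative bound on an energy.

For $k\ge2$ the reduction to data values is lost, because solutions extrapolate the data along chains of polynomial pieces. We know of no earlier constant-factor guarantee for such images that is uniform in $\beta$.

Our results are expressed through

$$\Lambda=\ln N+(1+\kappa)R^k .$$

- Under H1–H4, we compute a solution of a fit-or-prior system with objective value at most $(1+\varepsilon)\mathfrak F^*$, in $\exp\big(C\nu(\Lambda/\varepsilon)^{d-1}\big)$ operations (Theorem 2). For $d=2$ and bounded $\nu,R,\kappa$, this is $N^{O(1/\varepsilon)}$.
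- H2 can be replaced by a finite slope at zero, if we compare with the best image in a given range (Corollary 1).
- For $d=k=2$ and one potential satisfying H1 and H2, reaching the factor $1+N^{-c}$ is NP-hard for some constant $c$ (Theorem 3).

*Example 1.* The usual ways of splitting an image into local pieces are too expensive here. Let $d=k=2$ and $\varphi(t)=|t|^p$ with $0<p<1$. Consider a bump of height one and width $\ell$. Its regularization cost is of order $\ell$ if it is the indicator of a square, and of order $\ell^{2-2p}$ if it is smooth. If it is a pyramid, the cost is only of order $\ell^{1-p}$. Sharp cutoffs and smooth cutoffs thus both lose a power of $\ell$.

We therefore expand the *difference* between the current image and an optimal one in box splines, which generalize the pyramid to all orders. Concavity of both potentials bounds the cost of this difference by the two objective values.

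The expansion is modeled on spline decompositions of Besov spaces with exponent below one [8, 19]. We combine it with Arora's randomly shifted dissection [3], with scale-dependent quantization in the spirit of entropy estimates [4], and with iterative refinement, which is familiar in convex regression [1].

### 1.2 Notations

The space of polynomials of total degree less than $k$ is denoted by $\Pi$. A cube of side $\ell$ has $\ell^d$ lattice points, and $|P|_Q=\max_Q|P|$. Distances are measured in the maximum norm.

Unless stated otherwise, the constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $d,k,h,\rho$. In particular they do not depend on $N,v,\beta,\psi,\varphi$.

An *operation* is an arithmetic operation or comparison on reals, an evaluation of a potential, or an approximate inversion of a potential $f$ satisfying H2. The last of these returns, for a given $\theta>0$, a number $t>0$ with $\theta/2\le f(t)\le\theta$. The numbers $\nu,R,\kappa$ are given to the algorithm.

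### 1.3 Outline of the Paper

Section 2 provides a starting image and a final rounding step. Section 3 establishes the spline expansion. Section 4 uses it to reduce the search for a correction to a dynamic program. The approximation scheme is assembled in Section 5, and the hardness result is proved in Section 6.

## 2 Preliminaries

### 2.1 The Cost of a Correction

By H1,

$$f(s+t)\le f(s)+f(t),\qquad f(st)\le\max(1,|s|)\,f(t). \tag{2}$$

We use these two inequalities without further mention. Iterating H2 gives

$$f(st)\ge\tfrac12s^{1/\nu}f(t)\qquad(s\ge1). \tag{3}$$

A nonzero function of the form $s_1\psi(t)+s_2\varphi(s_3t)$, with $s_i\ge0$, again satisfies H1 and H2. It can be approximately inverted in $O(\nu)$ operations: invert each nonzero summand at level $\theta/2$, take the smaller answer, and double it until the value reaches $\theta/2$.

Define

$$\mathcal N(w)=\sum_{x\in I}\psi(Aw(x))+\beta E_\Omega(w).$$

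Then $\mathcal N$ is even and subadditive, and

$$\mathfrak F(u+w)\le\mathfrak F(u)+\mathcal N(w),\qquad \mathcal N(u-u')\le\mathfrak F(u)+\mathfrak F(u'). \tag{4}$$

### 2.2 Rounding to a Linear System Costs Nothing

Each term of (1) is a potential applied to an affine function of $u$. We call the linear part of that function the *row* of the term. An image is a *vertex* if the rows of its vanishing terms span all the rows. The next lemma is a constructive form of the principle behind [15].

**Lemma 1.** *Assume H1. From any $u$ one can compute, in $N^{O(1)}$ operations, a vertex $\hat u$ with $\mathfrak F(\hat u)\le\mathfrak F(u)$. The global minimum is attained at a vertex.*

*Proof.* If $u$ is not a vertex, choose $w$ orthogonal to the rows of the vanishing terms but not to all rows. Consider the largest closed interval of values $s$, containing $0$, on which no argument in $\mathfrak F(u+sw)$ changes sign. It has a finite endpoint.

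On this interval the objective is concave and nonnegative. Its value at some finite endpoint is therefore at most $\mathfrak F(u)$. Moving there increases the rank of the vanishing rows, so at most $n$ moves are needed.

The objective value at a vertex is determined by the set of vanishing terms. There are finitely many such sets, so the minimum is attained. ∎

Instances of bounded size can thus be solved exactly by enumeration. From now on we assume $N\ge R_0$, where $R_0\ge2k$ is a constant fixed in Section 3.1. We also fix a global minimizer $u^*$. Assumptions H1–H4 are in force until the end of Section 4.

### 2.3 Pure Fit or Pure Prior Is a Fair Start

**Lemma 2.** *One can compute, in $N^{O(1)}$ operations, an image $u_0$ with $\mathfrak F(u_0)\le(1+\kappa)N^C\mathfrak F^*$.*

*Proof.* Let $s=\max_I|Au^*-v|$, and let $g$ be the largest absolute value of a difference of order $k$ of $u^*$. Then $\psi(s)+\beta\varphi(g)\le\mathfrak F^*$.

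Summing differences $k$ times shows that $u^*$ is uniformly within $CN^kg$ of an element of $\Pi$. Let $u'\in\Pi$ minimize $\sum_I(Au'-v)^2$. Its residuals are at most $N^C\max(s,g)$, so

$$\mathfrak F(u')\le N^C\psi(\max(s,g)).$$

This suffices if $s\ge g$ or if $\psi\le\kappa\beta\varphi$.

In the remaining case, $r=0$ and $s<g$. Let $u''$ minimize the sum of squared differences of order $k$ subject to $u''=v$ on $I$. Compare it with the image obtained by resetting $u^*$ to $v$ on $I$. This shows that the differences of $u''$ are at most $N^Cg$, so $\mathfrak F(u'')\le N^C\beta\varphi(g)$.

Take $u_0=u'$ if $r>0$, and the better of $u'$ and $u''$ if $r=0$. ∎

## 3 Corrections Are Cheap Sums of Splines

Throughout this section $w$ is an arbitrary image.

### 3.1 One Polynomial Serves Both Terms

We begin with a Whitney-type inequality that holds for every concave potential.

**Lemma 3.** *For every cube $Q\subset\Omega$ of side $\ell\ge2k$, there is $P\in\Pi$ such that*

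$$\sum_{x\in Q}\varphi\big(\ell^{1-k}(w-P)(x)\big)\le C\ell\,E_Q(w). \tag{5}$$

*Proof.* Let $g$ be a function on a box whose sides lie between $\ell/2$ and $\ell$. A *line* is a maximal axis-parallel segment of the box. Summing over all lines $\sigma$, put

$$\mathcal M(g)=\sum_\sigma\varphi\big(\max_\sigma|g|\big),\qquad \mathcal O(g)=\sum_\sigma\varphi\big(\max_\sigma g-\min_\sigma g\big).$$

Join each pair of points $x,y$ by changing the coordinates one at a time, in a fixed order. A given line is used by at most $\ell^{d+1}$ pairs. Hence $\sum_{x,y}\varphi(g(x)-g(y))\le\ell^{d+1}\mathcal O(g)$, and some value $s=g(y)$ satisfies

$$\sum_x\varphi(g(x)-s)\le2^d\ell\,\mathcal O(g).$$

On each line,

$$\varphi\big(\max_\sigma|g-s|\big)\le\varphi\big(\max_\sigma g-\min_\sigma g\big)+\frac2\ell\sum_{x\in\sigma}\varphi(g(x)-s).$$

Summing over the lines gives

$$\mathcal M(g-s)\le C\,\mathcal O(g). \tag{6}$$

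Regard $D^\gamma w$ as a function on the box $\{x:x,x+\gamma\in Q\}$. We show, for $j=k-1,\dots,0$, that after subtracting an element of $\Pi$ from $w$,

$$\mathcal M(\ell^{j+1-k}D^\gamma w)\le CE_Q(w)\qquad\text{for all }|\gamma|=j. \tag{7}$$

It suffices to prove (7) with $\mathcal O$ in place of $\mathcal M$. Indeed, subtracting $\sum_{|\gamma|=j}s_\gamma x^\gamma/\gamma!$ lowers each $D^\gamma w$ with $|\gamma|=j$ by the arbitrary constant $s_\gamma$. It leaves higher differences unchanged, so (6) applies.

For $j=k-1$, subadditivity gives $\mathcal O(D^\gamma w)\le E_Q(w)$. For smaller $j$, the oscillation of $D^\gamma w$ on a line in direction $e_i$ is at most $\ell$ times the maximum of $|D^{\gamma+e_i}w|$ along that line. Therefore

$$\mathcal O(\ell^{j+1-k}D^\gamma w)\le\sum_i\mathcal M(\ell^{j+2-k}D^{\gamma+e_i}w),$$

and the induction proceeds.

Finally, the left side of (5) is at most $\ell\,\mathcal M(\ell^{1-k}(w-P))$. The case $j=0$ of (7) completes the proof. ∎

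**Lemma 4.** *Let $P\in\Pi$, let $Q$ be a cube of side $\ell\ge k$, and let $x_0\in Q$.*

*(i) The coefficients of $P(x_0+\ell\,\cdot)$ are at most $C|P|_Q$ in absolute value.*

*(ii) For every $\eta>0$ there are $c_\eta>0$ and $R_\eta$ such that, if $\ell\ge R_\eta$, then $|P|\ge c_\eta|P|_Q$ at all but at most $\eta\ell^d$ points of $Q$.*

*Proof.* For (i), use tensor Lagrange interpolation at $k$ points per axis, spaced $\lfloor\ell/k\rfloor$ apart.

If (ii) fails, take counterexamples with $|P|_Q=1$, with $\ell\to\infty$ and with thresholds tending to zero. Rescale them to the unit cube. By (i), a subsequence converges uniformly to a nonzero polynomial $P_\infty$. The normalized counting measures converge weakly to Lebesgue measure. So the closed set $\{|P_\infty|\le\delta\}$ has measure at least $\eta$ in the unit cube for every $\delta>0$. This is impossible, since the zero set of $P_\infty$ is null. ∎

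We choose $R_0$ large enough for (ii) to apply with $\eta=1/2$ and for the next proof.

**Lemma 5.** *For every cube $Q\subset\Omega$ of side $\ell\ge R_0$, there is $P\in\Pi$ that satisfies (5) and, if $Q$ is dense, also*

$$\ell^d\,\psi(|P|_Q)\le C\sum_{x\in I\cap Q}\psi(Aw(x)). \tag{8}$$

*Proof.* Take $P$ from Lemma 3, and suppose that $Q$ is dense. Since $h$ sums to one, Lemma 4(i) gives $|AP-P|\le C|P|_Q/\ell$ on $Q$. Only $O(\ell^{d-1})$ pixels of $Q$ have a window that leaves $Q$.

Apply Lemma 4(ii) with $\eta=\rho/4$. For large $R_0$, we obtain at least $\rho\ell^d/2$ pixels $x\in I$ whose windows lie in $Q$ and for which $|AP(x)|\ge2c|P|_Q$. At each of them,

$$|Aw(x)|\ge c|P|_Q\qquad\text{or}\qquad|A(w-P)(x)|\ge c|P|_Q .$$

If the first alternative holds for at least half of these pixels, (8) follows. Otherwise

$$\ell^d\varphi(\ell^{1-k}|P|_Q)\le C\sum_Q\varphi\big(\ell^{1-k}(w-P)\big)\le C\ell E_Q(w).$$

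In that case the zero polynomial satisfies (5) with a larger constant, and it satisfies (8) trivially. ∎

### 3.2 Splines Whose Differences Live on Hyperplanes

**Lemma 6.** *There are an integer $b\ge2$, a bounded compactly supported function $B\ge0$ on $\mathbb R^d$, a finitely supported nonnegative sequence $(\mu_t)_{t\in\mathbb Z^d}$ in $b^{1-k}\mathbb Z$, and linear forms $\lambda_{\ell,y}$ on $\Pi$, with the following properties. For integers $\ell\ge1$ and $y\in\mathbb Z^d$, put $B_{\ell,y}=B(\cdot/\ell-y)$.*

*(i) The differences of order $k$ of $B_{\ell,y}$ are $O(\ell^{1-k})$, and they vanish outside $O(\ell^{d-1})$ lattice points.*

*(ii) $B_{b\ell,z}=\sum_y\mu_{y-bz}B_{\ell,y}$.*

*(iii) For $P\in\Pi$ we have $P=\sum_y\lambda_{\ell,y}(P)B_{\ell,y}$ and $|\lambda_{\ell,y}(P)|\le C\sup_{\ell(y+[0,1]^d)}|P|$.*

*(iv) $\lambda_{\ell,y}=\sum_z\mu_{y-bz}\lambda_{b\ell,z}$.*

*Proof.* For $k=1$, take $b=2$, let $B$ and $\mu$ be the indicators of $[0,1)^d$ and $\{0,1\}^d$, and let $\lambda_{\ell,y}(P)$ be the value of the constant $P$.

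Let $k\ge2$. Choose a prime $b\ge k+d-1$, and put

$$\xi_j=(1,j,\dots,j^{d-1}),\qquad1\le j\le k+d-1.$$

Any $d$ of these vectors are linearly independent, both over $\mathbb R$ and modulo $b$. Let $B$ be the box spline with these directions, that is, the density of $\sum_jU_j\xi_j$ for independent uniform variables $U_j$ on $[0,1]$.

We use the following standard fact [5, Chapter I]. A box spline with $k+d-1$ directions in general position is of class $C^{k-2}$, and it is a polynomial of degree at most $k-1$ on each region of a finite hyperplane arrangement.

The derivatives of $B$ of order $k-2$ are thus Lipschitz. So the differences of $B_{\ell,y}$ of order $k-1$, and hence those of order $k$, are $O(\ell^{1-k})$. A difference of order $k$ vanishes unless its stencil meets the support and is within distance $O(1)$ of one of the rescaled hyperplanes. This proves (i).

Splitting each $bU_j$ into its integer and fractional parts gives (ii), with

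$$\sum_t\mu_t\zeta^t=b^{1-k}\prod_j\big(1+\zeta^{\xi_j}+\dots+\zeta^{(b-1)\xi_j}\big). \tag{9}$$

The Fourier transform of $B$ is $\prod_j(1-e^{-i\xi_j\cdot\omega})/(i\xi_j\cdot\omega)$. It equals one at the origin. It vanishes to order at least $k$ at every other point of $2\pi\mathbb Z^d$, because at most $d-1$ directions are orthogonal to that point. Poisson summation gives

$$\mathcal Tq:=\sum_yq(y)B(\cdot-y)=B*q\qquad(q\in\Pi).$$

Since $B*q-q$ has lower degree than $q$, the map $\mathcal T$ is a bijection of $\Pi$. It commutes with translations. Defining

$$\lambda_{\ell,y}(P)=\big(\mathcal T^{-1}[P(\ell\,\cdot)]\big)(y)$$

gives (iii).

For (iv), put $q(z)=\lambda_{b\ell,z}(P)$ and $q'(y)=\sum_z\mu_{y-bz}q(z)$. Summing over all $d$-tuples $\zeta$ of $b$-th roots of unity,

$$q'(y)=b^{-d}\sum_\zeta\zeta^{-y}\sum_t\mu_t\zeta^t\,q\Big(\frac{y-t}b\Big).$$

If $\zeta\ne(1,\dots,1)$, independence modulo $b$ shows that $\zeta^{\xi_j}=1$ for at most $d-1$ indices. Then (9) vanishes to order at least $k$ at $\zeta$, and the inner sum is zero. Hence $q'\in\Pi$. By (ii) and (iii), $\mathcal Tq'=P(\ell\,\cdot)$, which is (iv). ∎

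The translates of $B$ need not be linearly independent, so (iv) is not a consequence of (ii) and (iii). This is the reason for using a prime dilation $b$ in place of $2$.

### 3.3 The Expansion

Let $\ell_0=\max(R,R_0)$ and $\ell_j=b^j\ell_0$. Let $J$ be the largest index with $\ell_J\le N$. We use two kinds of *atoms* $a$, each with a function $B_a$ and a scale $\ell_a$.

- A *spline atom* is a pair $a=(\ell_j,y)$, $0\le j\le J$, such that $B_a=B_{\ell_j,y}$ is not identically zero on $\Omega$. Its scale is $\ell_j$.
- A *pixel atom* has for $B_a$ the indicator of one pixel. Its scale is $1$.

There are $O(n)$ atoms. Put $\chi_a=1$ if $B_a$ is nonzero at some pixel within distance $r$ of $I$, and $\chi_a=0$ otherwise. The *price* of a coefficient $t$ at the atom $a$ is

$$f_a(t)=\chi_a\ell_a^d\,\psi(t)+\beta\ell_a^{d-1}\varphi(\ell_a^{1-k}t).$$

By Lemma 6(i) for spline atoms, and directly for pixel atoms,

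$$\mathcal N(tB_a)\le Cf_a(t). \tag{10}$$

**Theorem 1.** *Every image can be written on $\Omega$ as $w=P+\sum_ac_aB_a$, with $P\in\Pi$ and*

$$n\,\psi(|P|_\Omega)+\sum_af_a(c_a)\le C\Lambda\,\mathcal N(w).$$

*Proof.* For each spline atom choose a cube $Q_a\subset\Omega$ of side $\ell_a$ within distance $r$ of the support of $B_a$. By H3 we can take it dense when $\chi_a=1$. Let $P_a$ be the polynomial of Lemma 5 for $Q_a$.

Let $P$ be the polynomial of Lemma 5 for $\Omega$. Since $\Omega$ is dense by H3, (8) gives the required bound on $P$. Put

$$s_a=\lambda_a(P_a),\qquad S_j=\sum_{\ell_a=\ell_j}s_aB_a\quad(0\le j\le J),\qquad S_{J+1}=P.$$

For $a=(\ell_j,y)$ define

$$c_a=s_a-\sum_z\mu_{y-bz}\,s_{(\ell_{j+1},z)}\quad(j<J),\qquad c_a=s_a-\lambda_a(P)\quad(j=J). \tag{11}$$

If $a'=(\ell_{j+1},z)$ occurs here with $\mu_{y-bz}>0$, then $B_{a'}\ge\mu_{y-bz}B_a$. So $a'$ is an atom and $\chi_{a'}\ge\chi_a$.

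By Lemma 6, $S_j-S_{j+1}=\sum_{\ell_a=\ell_j}c_aB_a$ on $\Omega$. Giving the pixel atoms the coefficients $(w-S_0)(x)$ completes the expansion. It remains to bound the prices.

*Spline atoms.* Fix $a$ and write $\ell=\ell_a$. Formula (11) involves $O(1)$ polynomials $P'$. Each belongs to a cube $Q'$ of side between $\ell$ and $b\ell$, within distance $O(\ell)$ of the support of $B_a$. Enclose these cubes in a cube $\tilde Q\subset\Omega$ of side $O(\ell)$, and let $\tilde P$ be the polynomial of Lemma 3 for $\tilde Q$.

Apply (5) on $Q'$ and on $\tilde Q$, and then apply Lemma 4(ii) to $P'-\tilde P$. This gives

$$\ell^{d-1}\varphi\big(\ell^{1-k}|P'-\tilde P|_{Q'}\big)\le CE_{\tilde Q}(w). \tag{12}$$

By Lemma 6(iv), subtracting $\tilde P$ from all the polynomials in (11) does not change $c_a$. Lemmas 4(i) and 6(iii) therefore give two bounds:

$$|c_a|\le C\max|P'-\tilde P|_{Q'},\qquad|c_a|\le C\max|P'|_{Q'} .$$

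Use the first with (12). If $\chi_a=1$, all the cubes $Q'$ are dense, and we use the second with (8). We obtain

$$f_a(c_a)\le C\Big(\sum_{I\cap\tilde Q}\psi(Aw)+\beta E_{\tilde Q}(w)\Big).$$

At each scale the cubes $\tilde Q$ have bounded overlap. The total price of the spline atoms is thus at most $C(J+1)\mathcal N(w)\le C\ln N\cdot\mathcal N(w)$.

*Pixel atoms.* Cover $\Omega$ with bounded overlap by cubes $Q\subset\Omega$ of side $\ell_0$. For each $Q$, choose a cube $\tilde Q\subset\Omega$ of side $O(\ell_0)$ that contains $Q$ and the cubes $Q_a$ of all atoms of scale $\ell_0$ that are nonzero on $Q$. Let $\tilde P$ be its polynomial from Lemma 3. On $Q$,

$$w-S_0=(w-\tilde P)-\sum_{\ell_a=\ell_0}\lambda_a(P_a-\tilde P)B_a .$$

By (5) and the estimate (12),

$$\sum_Q\varphi\big(\ell_0^{1-k}(w-S_0)\big)\le C\ell_0E_{\tilde Q}(w).$$

Consequently

$$\beta\sum_\Omega\varphi(w-S_0)\le CR^k\mathcal N(w).$$

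If $\psi\le\kappa\beta\varphi$, the $\psi$-part of the pixel prices is at most $\kappa$ times this quantity. If $r=0$, it equals $\sum_I\psi(w-S_0)$. By (8),

$$\sum_I\psi(w-S_0)\le\sum_I\psi(w)+C\sum_{\ell_a=\ell_0}\chi_a\ell_0^d\,\psi(s_a)\le C\sum_I\psi(w).$$

Adding the estimates proves the theorem. ∎

## 4 A Good Correction Can Be Found

Fix a current image $u$ with $\mathfrak F(u)>0$, and an integer $m\ge\Lambda$. By (4), $\mathcal N(u^*-u)\le2\mathfrak F(u)$. Theorem 1 gives

$$u^*-u=P+\sum_ac_aB_a,\qquad n\psi(|P|_\Omega)+\sum_af_a(c_a)\le\bar\theta:=C_1\Lambda\,\mathfrak F(u) \tag{13}$$

for a constant $C_1$. The algorithm knows $\bar\theta$, but not $P$ or the coefficients $c_a$.

### 4.1 Cells and Their Atoms

Write $\mathfrak F=\sum_{x\in\Omega}\mathfrak F_x$, where $\mathfrak F_x$ collects the terms of (1) based at $x$. It depends only on pixels within distance $r+k$ of $x$.

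For each atom, fix a cube $K_a\subset\Omega$ that contains all pixels within distance $r+k$ of $\{x\in\Omega:B_a(x)\ne0\}$. We take its side between $\ell_a$ and $C\ell_a$.

Let $L_0$ be the power of two in $[N,2N)$. For a *shift* $\tau\in\{0,\dots,L_0-1\}^d$, subdivide the cube $\{0,\dots,2L_0-1\}^d-\tau$ dyadically, down to single points. This gives a tree of $O(n)$ *cells*, whose root contains $\Omega$.

The *owner* of $a$ is the smallest cell containing $K_a$. Define

$$t_a=\frac{\text{side of the owner of }a}{\ell_a}\ge1,\qquad\delta_a=\min\big(1,t_a^2/m^2\big).$$

**Lemma 7.** *(i) A cell owns $O(t^{d-1})$ atoms with $t_a=t$. Distinct values of $t_a$ in one cell differ by a factor of at least two.*

*(ii) For some shift, $\sum_a\delta_af_a(c_a)\le C\bar\theta/m$.*

*Proof.* (i) A set of diameter $\ell$ meets $K_a$ for only $O(1)$ atoms of scale $\ell$. This settles the case of a single-point cell. If a larger cell, of side $t\ell$, owns an atom of scale $\ell$, then $K_a$ crosses one of the $d$ hyperplanes that separate its children. The pixels of the cell adjacent to these hyperplanes are covered by $O(t^{d-1})$ sets of diameter $\ell$. The second assertion follows from the choice of scales.

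(ii) Choose the shift uniformly at random. For a power of two $L\le L_0$, the probability that $K_a$ lies in no cell of side $L$ is $O(\ell_a/L)$. Hence $\Pr(t_a>t)\le C/t$ for all $t>0$, and

$$\mathbb E\,\delta_a=\int_0^m\frac{2t}{m^2}\Pr(t_a>t)\,dt\le\frac Cm .$$

Now use (13). ∎

### 4.2 Short Lists of Coefficients

We discard atoms with $t_a>m$, which leaves $O(m^{d-1})$ coefficients per cell. Giving each of them $\log N$ bits would cost quasi-polynomial time even for $d=2$. The next lemma uses only $O(\nu)$ bits per coefficient, averaged over $m^{d-1}$ coefficients.

**Lemma 8.** *There are numbers $p_0,p_1>0$ with the following property. For each shift one can construct a list $\mathcal P\subset\Pi$ and, for each cell $X$, a nonempty list $\mathcal L_X$ of coefficient vectors for the atoms that $X$ owns, such that:*

*(i) the sizes of the lists and the number of operations are at most $\exp(C\nu m^{d-1})$;*

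*(ii) each listed coefficient of an atom $a$ is $zp_{\chi_a}$, for an integer $|z|\le(mN)^{C\nu}$;*

*(iii) for the shift of Lemma 7(ii), some $P'\in\mathcal P$ and some choice $(c'_a)$ of one vector from each $\mathcal L_X$ satisfy*

$$\mathfrak F\Big(u+P'+\sum_ac'_aB_a\Big)\le\mathfrak F^*+C\bar\theta/m .$$

*Proof.* Put $\theta_0=\bar\theta/(mn)$.

*Construction of $\mathcal L_X$.* Try every value $\theta=2^i\theta_0$ with $0\le i\le\lceil\log_2(mn)\rceil$. Give the coefficient zero to the atoms with $t_a>m$. Group the other atoms owned by $X$ according to the value $t=t_a$. In a group of $M$ atoms, choose steps $q_a>0$ with

$$\frac{\theta t}{2mM}\le f_a(q_a)\le\frac{\theta t}{mM}.$$

Allow all coefficients $z_aq_a$ for which the integers $z_a$ of the group satisfy

$$\prod_a(1+|z_a|)\le\big(5m^3/t^3\big)^{\nu M}. \tag{14}$$

Combine the groups in all possible ways, and delete every vector in which some coefficient has price above $\bar\theta$.

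For $\chi\in\{0,1\}$, put $g_\chi=\chi\psi+\beta\varphi$ and choose $p_\chi$ with $\theta_0/(2n)\le g_\chi(p_\chi)\le\theta_0/n$. Round each remaining coefficient toward zero to a multiple of $p_{\chi_a}$. The resulting vectors, for all values of $\theta$, form $\mathcal L_X$. The zero vector is among them.

We have $N^{-k}g_{\chi_a}\le f_a\le n\,g_{\chi_a}$. The upper bound shows that the error of the last rounding has price at most $\theta_0$ per atom. The lower bound and (3) show that each resulting integer multiple is at most $(4mn^2N^k)^\nu$ in absolute value. This proves (ii), and the rounding can be done by binary search.

*Size of $\mathcal L_X$.* Since $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, at most $3^MY^2$ vectors in $\mathbb Z^M$ satisfy $\prod(1+|z_a|)\le Y$. They can be enumerated coordinate by coordinate. By Lemma 7(i), and because $d\ge2$,

$$\ln|\mathcal L_X|\le C\ln(mn)+C\nu\sum_tt^{d-1}\ln(2m/t)\le C\nu m^{d-1}.$$

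Here the sum runs over the values $t\le m$ that occur in $X$.

*Accuracy.* Let $W_X=\sum\delta_af_a(c_a)$, summed over the atoms owned by $X$. Since $W_X\le\bar\theta$, one of the values tried satisfies $W_X\le\theta\le2W_X+\theta_0$. For this value, let $z_a$ be $c_a/q_a$ rounded toward zero.

In the group with parameter $t$ we have $\sum f_a(c_a)\le\theta m^2/t^2$. By (3),

$$f_a(c_a)\ge|z_a|^{1/\nu}\frac{\theta t}{4mM}.$$

Hence $\sum|z_a|^{1/\nu}\le4Mm^3/t^3$. The bound $(1+|z|)^{1/\nu}\le1+|z|^{1/\nu}$ and the arithmetic–geometric mean inequality now give (14). The vector is not deleted, since $|z_aq_a|\le|c_a|$.

The errors $c_a-z_aq_a$ have total price at most $\theta t/m$ in this group, and at most $2\theta$ in all groups together. The discarded coefficients have total price at most $W_X\le\theta$. Summing over all cells and including the last rounding, we get

$$\sum_af_a(c_a-c'_a)\le6\sum_a\delta_af_a(c_a)+Cn\theta_0\le C\bar\theta/m \tag{15}$$

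for the shift of Lemma 7(ii).

*The polynomial.* Choose $q>0$ with $\theta_0/2\le\psi(q)\le\theta_0$. By (13), $\psi(|P|_\Omega)\le m\theta_0$. Then (3) gives $|P|_\Omega\le(4m)^\nu q$.

Let $\mathcal P$ consist of the polynomials whose coefficients in the basis $(x/N)^\gamma$ are multiples of $q$ of absolute value at most $C(4m)^\nu q$. This list satisfies (i). By Lemma 4(i), it contains a polynomial $P'$ with $|P-P'|_\Omega\le Cq$. Since $E_\Omega$ vanishes on $\Pi$,

$$\mathcal N(P-P')\le Cn\theta_0=C\bar\theta/m .$$

Together with (4), (10) and (15), this proves (iii). ∎

### 4.3 The Best Choice from the Lists

**Lemma 9.** *For a given shift and a given $P'\in\mathcal P$, one can minimize $\mathfrak F(u+P'+\sum_ac'_aB_a)$ over all choices of one vector from each $\mathcal L_X$ in $\exp(C\nu m^{d-1})$ operations.*

*Proof.* For a cell $X$, let $X^+$ be the set of pixels of $\Omega$ within distance $r+k$ of $X\cap\Omega$. The *state* of $X$ is the restriction to $X^+$ of $\sum c'_aB_a$, summed over the atoms owned by strict ancestors of $X$.

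If $B_a$ is nonzero on $X^+$, then $K_a$ meets $X$. The owner of $a$ is then $X$, an ancestor of $X$ or a descendant of $X$. So $\sum_{x\in X\cap\Omega}\mathfrak F_x$ depends only on the state of $X$ and on the choices made at $X$ and its descendants. Let $V_X(s)$ be its minimum over these choices when the state is $s$.

The state $s$ and the choice $c'\in\mathcal L_X$ determine the state $s_Y(s,c')$ of each child $Y$. Therefore

$$V_X(s)=\min_{c'\in\mathcal L_X}\ \sum_{Y\text{ child of }X}V_Y\big(s_Y(s,c')\big).$$

At a leaf the value is computed directly. We generate the possible states from the root downward, removing repetitions, and then evaluate the recursion upward. It remains to bound the number of states of a cell $X$ of side $L$.

*Atoms with $\ell_a\le L$.* If such an atom contributes to the state, then $K_a$ lies within distance $O(L)$ of $X$. For each cell $X'$ of side $L$ that meets $K_a$, consider the smallest cell containing $X$ and $X'$. These cells are nested, and the largest of them is the owner of $a$.

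There are $O(1)$ candidates for $X'$. So all these atoms belong to a set of $O(1)$ ancestors that depends only on $X$. By Lemma 8(i), their contribution takes at most $\exp(C\nu m^{d-1})$ values.

*Atoms with $\ell_a>L$.* These are spline atoms. If there are any, let $\ell_j$ be the smallest scale above $L$. By Lemma 6(ii), their sum is a combination of the functions $B_{\ell_j,y}$, and only $O(1)$ of those are nonzero on $X^+$.

By Lemma 8(ii) and $b^J\le N$, each coefficient of this combination has the form

$$b^{(1-k)J}(z_0p_0+z_1p_1),\qquad z_0,z_1\in\mathbb Z,\quad|z_0|,|z_1|\le(mN)^{C\nu}.$$

So this contribution takes at most $(mN)^{C\nu}$ values.

Since $m\ge\ln N$, the product of the two counts is at most $\exp(C\nu m^{d-1})$. ∎

## 5 Approaching the Global Minimum

**Theorem 2.** *Assume H1–H4, and let $0<\varepsilon\le1$. There is a deterministic algorithm that computes a vertex $\hat u$ with*

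$$\mathfrak F(\hat u)\le(1+\varepsilon)\min_{u\in\mathbb R^\Omega}\mathfrak F(u)$$

*in at most $\exp\big(C\nu(\Lambda/\varepsilon)^{d-1}\big)$ operations. The constant $C$ depends only on $d,k,h,\rho$. In particular, if $d=2$ and $(1+\kappa)R^k=O(\ln N)$, the number of operations is $N^{O(\nu/\varepsilon)}$.*

*Proof.* Take $m=\lceil C_2\Lambda/\varepsilon\rceil$ for a large constant $C_2$. Given $u$ with $\mathfrak F(u)>0$, apply Lemma 9 to every shift and every $P'\in\mathcal P$, and keep the best image $u^+$. By Lemma 8(iii) and (13),

$$\mathfrak F(u^+)\le\mathfrak F^*+\frac\varepsilon4\,\mathfrak F(u).$$

Start from the image $u_0$ of Lemma 2 and repeat this step, stopping if the objective becomes zero. After $i$ steps,

$$\mathfrak F(u_i)\le\Big(\frac1{1-\varepsilon/4}+4^{-i}(1+\kappa)N^C\Big)\mathfrak F^*.$$

The factor is at most $1+\varepsilon$ after $O(\ln((1+\kappa)N/\varepsilon))=O(m)$ steps. Finally, apply Lemma 1. ∎

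Suppose that the rows of (1) have rank $n$, as is assumed in [15]. Then $\hat u$ is the unique solution of the data equations and prior equations that it satisfies. If both potentials are powers with exponents in $(0,1)$, it is also a strict local minimizer, by [15, Theorem 4].

*Example 2.* Let $d=k=2$ and $r=0$, and let each pixel be observed independently with a fixed probability $2\rho$. By Chernoff's inequality and a union bound over cubes, H3 holds with $R=O(\sqrt{\ln N})$, with probability tending to one. For such masks and fixed power potentials, the scheme runs in polynomial time for all data and all $\beta$.

We now treat the second row of Table 1.

**Corollary 1.** *Assume H1, H3 and H4, and suppose that each potential either satisfies H2 or has a finite slope at $0^+$. Let $0<\varepsilon\le1$ and $V\ge\max(2,\|v\|_\infty)$. One can compute a vertex $\hat u$ with*

$$\mathfrak F(\hat u)\le(1+\varepsilon)\min_{\|u\|_\infty\le V}\mathfrak F(u)$$

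*in $\exp\big(C\ln(V/\varepsilon)\,(\Lambda/\varepsilon)^{d-1}\big)$ operations, where $C$ now also depends on $\psi$ and $\varphi$. The image $\hat u$ need not satisfy $\|\hat u\|_\infty\le V$.*

*Proof.* If $\|u\|_\infty\le V$, all arguments in (1) are bounded by $V'=\max(2^k,1+\|h\|_1)V$. Replace both potentials by

$$\tilde f(t)=f(t)+\varepsilon f(V')\,|t|/V'.$$

Then $f\le\tilde f$ everywhere, and concavity gives $\tilde f\le(1+\varepsilon)f$ on $[-V',V']$. Assumptions H1 and H4 are preserved. If $f$ satisfies H2, so does $\tilde f$, and it is inverted as in Section 2.1.

If $s=f'(0^+)<\infty$, then

$$\varepsilon f(1)\,t/V'\le\tilde f(t)\le2st\qquad(t\ge0).$$

So $\tilde f$ satisfies H2 with $\nu=O(\ln(V/\varepsilon))$. It is approximately inverted at level $\theta$ by $O(\nu)$ doublings, starting from $\theta/(2s)$.

Theorem 2 for the modified objective gives the factor $(1+\varepsilon)^2$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

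## 6 The Exact Minimum Is Hard

The potential in the next theorem satisfies H1, and H2 with $\nu=2$. It also satisfies the smoothness and strict concavity assumptions of [15].

**Theorem 3.** *Let $d=k=2$, $r=0$, $\beta=1/12$ and*

$$\psi(t)=\varphi(t)=|t|+\frac{|t|}{1+|t|}.$$

*For some constant $c$, it is NP-hard to approximate $\mathfrak F^*$ within a factor $1+N^{-c}$. This holds even for integer data bounded by $N^c$ and for masks satisfying H3 with $R=1$ and $\rho=1/2$.*

*Proof.* We reduce from the rectilinear Steiner arborescence problem. An instance is a set $S\subset\{0,\dots,s\}^2$, with $s$ written in unary. The task is to find the least number $a^*$ of unit grid edges whose union contains a shortest grid path from the origin to every point of $S$. This is NP-hard: the geometric problem is strongly NP-complete [18], and it has an optimal solution on the grid [17]. Let $D=\sum_{x\in S}|x|_1$.

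*Step 1: a concave flow problem.* Let $\Gamma$ be the grid graph on $\{1,\dots,M\}^2$, with $M=5s+2$, and let $e$ be its number of edges. Orient each edge $pq$ from the endpoint $p$ with even coordinate sum to the endpoint $q$ with odd coordinate sum.

Identify $\{0,\dots,s\}^2$ with the central block of faces of $\Gamma$. Shortest paths between these faces in the dual graph avoid the outer face, so they are shortest grid paths.

Put $L=8e$. Let $(g_{pq})$ be a flow in the dual graph that sends $L$ units from the origin to each point of $S$ along a simple path. By planar duality, the flows with the same supplies and demands are exactly $g_{pq}+z_p-z_q$, where $z$ is a function on the vertices of $\Gamma$ with $z_{(1,1)}=0$. Define

$$G(z)=\sum_{pq}\varphi(g_{pq}+z_p-z_q).$$

By the argument of Lemma 1, $G$ has a minimizer $z^*$ whose vanishing terms contain a spanning tree of $\Gamma$. Hence $\|z^*\|_\infty\le\|g\|_1$, and the corresponding flow is carried by a spanning tree of the dual graph.

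A flow on a tree is a sum of paths from the origin, each carrying $L$ units. Its cost is $L$ times the sum of the path lengths, plus the number of edges used, minus an error between $0$ and $e/L=1/8$. An optimal arborescence costs at most $LD+a^*$. A tree flow with a path that is not shortest costs at least $L(D+1)>LD+a^*$. Therefore

$$LD+a^*-\tfrac18\le\min G\le LD+a^*. \tag{16}$$

*Step 2: the image.* Let $N=2M+1$. Place the vertex $(i,j)$ of $\Gamma$ at the pixel $(2i-1,2j-1)$. All these pixels are missing, except the one for $(1,1)$, and all other pixels are observed. A square of side $\ell\ge2$ has at most $\lceil\ell/2\rceil^2\le\ell^2/2$ missing pixels, so H3 holds as claimed.

We use three auxiliary functions:

- $\gamma$ is the integer sequence with $\gamma(0)=\gamma(1)=0$ whose centred second difference is $1$ at odd positions and $0$ at even positions;
- $\omega(2i,2j)=(-1)^i$, and $\omega=0$ at all other pixels;
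- $g(x)=g_{pq}$ at the midpoint of an edge $pq$, and $g(x)=0$ at all other pixels.

Put $T=400(\|g\|_1+LD+e+M^2)$ and

$$\bar v(x)=T\big(\gamma(x_1)-\gamma(x_2)+\omega(x)\big)-\tfrac12g(x).$$

The data $v$ are the values of $\bar v$ on $I$. They are integers of size $N^{O(1)}$.

The absolute coefficients of a pixel in all second differences sum to at most $12$. Since $\beta=1/12$, resetting an observed pixel to its datum never increases $\mathfrak F$. So we may assume that $u=v$ on $I$. At the pixel of $p=(i,j)$, write $u=\bar v+y_p$, where $y_p=(-1)^{i+j}z_p$.

*Step 3: the objective.* The differences that contain two vertex pixels are those taken along an edge $pq$ and centred at its midpoint. They equal $g_{pq}+z_p-z_q$, so they contribute $G(z)$ to $E_\Omega(u)$.

Each vertex pixel lies in six further differences. Up to sign, and up to additive constants of absolute value at most $\|g\|_\infty$, they are

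$$2y_p-T,\quad2y_p+T,\quad y_p-T,\quad y_p+T,\quad y_p-T,\quad y_p+T .$$

The first two are the pure differences centred at the pixel, and the other four are mixed.

The sum of their absolute values is a convex function of $y_p$ that is constant, and hence minimal, on $[-T/4,T/4]$. The sum of the six bounded parts $|t|/(1+|t|)$ always lies in $[0,6]$. It is at least $6-48/T$ when $|y_p|\le T/8$.

All remaining differences are independent of $z$. Thus, for a constant $K$ computable in polynomial time,

$$12\,\mathfrak F(u)=K+G(z)+\eta(z),$$

where $\eta(z)\ge-6M^2$ always, and $-\frac18\le\eta(z)\le0$ when $\|z\|_\infty\le T/8$. The latter case includes $z^*$.

If $\|z\|_\infty>T/8$, summing along a path from $(1,1)$ gives $G(z)\ge T/8-\|g\|_1$. Then $G(z)+\eta(z)>LD+a^*$. With (16) we conclude that

$$LD+a^*-\tfrac14\le12\,\mathfrak F^*-K\le LD+a^*.$$

Since $\mathfrak F^*\le N^{O(1)}$, an approximation within a factor $1+N^{-c}$ determines $a^*$ when $c$ is large enough. ∎

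## 7 Concluding Notes

Nikolova's theory describes the minimizers of concave objectives as solutions of fit-or-prior systems. We have shown that, under H1–H4 with bounded $\nu$, $R$ and $\kappa$, a nearly optimal system for a planar image can be found in polynomially many operations. This holds for differences of any fixed order and, without blur, for every $\beta$. Theorem 3 shows that, on this class, the running time cannot also be polynomial in $1/\varepsilon$ unless P = NP.

The constants in the exponent are large, and we do not propose the algorithm for practical use. Several cases remain open:

- masks with isolated clusters of observations, where H3 holds only for large $R$;
- blur without the domination in H4;
- regularization by the Laplacian alone;
- polynomial time for $d\ge3$;
- hardness of exact minimization for the pure power potentials.
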